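# Capacity per Unit-Energy of Collision-Free Access over Gaussian Random Many-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian multiple-access channel with blocklength $n$ and $\ell_n$ independently active users, of which $k_n=\Omega(1)$ are active on average. Ravi and Koch showed that, if $\ell_n=\omega(n/\log n)$, then mutually orthogonal codebooks achieve no positive rate per unit-energy. For the same regime, with symmetric codes and vanishing joint error probability, we determine what is possible when only the codewords that are actually transmitted must be orthogonal, with probability tending to one. Let $\psi_n=\min\{\ln \ell_n,(\ln \ell_n/\ln n)^2\}$. If $k_n^2\psi_n=o(n)$, then such collision-free schemes achieve the single-user capacity per unit-energy. In every other case, they achieve no positive rate per unit-energy. The converse holds for arbitrary real codewords. We also show that every code of positive rate per unit-energy produces $\Omega(k_n^2\psi_n/n)$ non-orthogonal pairs on average. This is tight up to an arbitrarily slowly growing factor when $k_n\log\ell_n=O(n^{1-\gamma})$ for some $\gamma>0$.

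## I. Introduction

In the many-access channel (MnAC) of Chen *et al.* [1], the population of transmitters grows with the blocklength, and a random subset of it is active in each block. A recurring question for such channels is how much is lost by keeping the users' signals apart. Polyanskiy [2] and Zadik *et al.* [3] found that, with fixed payloads and a linear number of active users, orthogonalization can cost much more energy than coded access.

Ravi and Koch [4], [5] addressed this question for the capacity per unit-energy [6] of the Gaussian MnAC with $\ell_n$ users, $k_n=\Omega(1)$ of which are active on average. They proved that the single-user value $(\log e)/N_0$ is achievable if $k_n\log\ell_n=o(n)$, and that no positive rate is achievable if $k_n\log \ell_n=\omega(n)$. They also proved that *orthogonal-access schemes*, in which all codewords of different users are orthogonal, reach the single-user value if $\ell_n=o(n/\log n)$ but have rate zero if $\ell_n=\omega(n/\log n)$. Such schemes fail because they reserve dimensions for silent users.

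Silent users, however, cause no interference. It is therefore natural to ask only that the *transmitted* codewords be orthogonal with high probability. We call such schemes *collision-free*. A lightly loaded slotted ALOHA system [7] is an example. The results of [4], [5] do not say whether collision-free schemes can achieve the capacity per unit-energy beyond $\ell_n\asymp n/\log n$.

In this paper, we answer this question for all $\ell_n=\omega(n/\log n)$ and $k_n=\Omega(1)$, for the symmetric codes and joint error probability of [4]. Let
$$
\psi_n\triangleq\min\left\{\ln\ell_n,\ \Big(\frac{\ln \ell_n}{\ln n}\Big)^2\right\}. \tag{1}
$$
Collision-free schemes achieve $(\log e)/N_0$ if $k_n^2\psi_n=o(n)$, and achieve no positive rate otherwise. The two terms in (1) correspond to two elementary schemes. One sends a packet in a random slot. The other sends a few pulses at random positions, in the manner of superimposed codes [8].

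The main contribution is the converse, which shows that no real codebook improves on the better of these two schemes. It must allow for codewords whose supports overlap but whose inner product cancels. Second-moment arguments in the spirit of Welch [9] give a collision probability of order $1/n$ per pair, which is the correct order only when $\ell_n$ is polynomial in $n$. The closest combinatorial results we know are those of Hunter *et al.* [10] on low-rank matrices with many zeros, where random sparse supports are also extremal. Their sharp bounds concern set systems and nonnegative matrices, so they do not apply to signed inner products. We instead decompose the code into subgaussian parts and bound the fourth moment of the inner product.

Section II introduces the model. Section III states and proves the main theorem. Section IV treats the average number of collisions. The appendices prove the two lemmas behind the converse.

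## II. Problem Formulation and Preliminaries

### A. Model and Definitions

The messages $W_1,\dots,W_{\ell_n}$ are independent. With probability $1-\alpha_n$, user $i$ is inactive and $W_i=0$. Otherwise, $W_i$ is uniform on $\{1,\dots,M_n\}$. We let $k_n=\alpha_n\ell_n$. The receiver observes
$$
Y=\sum_{i=1}^{\ell_n}x_i(W_i)+Z,
$$
where $x_i(0)=0$, and $Z\in\mathbb R^n$ is independent of the messages and has i.i.d. $\mathcal N(0,N_0/2)$ components.

**Definition 1.** A (symmetric) $(n,M_n,E_n)$ code, with $M_n\ge2$ and $E_n>0$, consists of codewords $x_i(w)\in\mathbb R^n$ with $\|x_i(w)\|^2\le E_n$ and a decoder that maps $Y$ to $(\hat W_1,\dots,\hat W_{\ell_n})$. Its error probability is
$$
P_e^{(n)}=\Pr\{\hat W_i\ne W_i\text{ for some }i\}.
$$
Users $i\neq j$ *collide* if $\langle x_i(W_i),x_j(W_j)\rangle\ne0$. The number of unordered colliding pairs is denoted by $T_n$.

**Definition 2.** A sequence of codes, one for each sufficiently large $n$, *achieves* the rate per unit-energy $\dot R$ if $P_e^{(n)}\to0$ and $\liminf_n(\log M_n)/E_n\ge\dot R$. The sequence is *collision-free* if $\Pr\{T_n>0\}\to0$. We denote by $\dot C_{\rm cf}$ the supremum of the rates achieved by collision-free sequences, and set $\dot C_{\rm cf}=0$ if no positive rate is achieved.

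Dropping the condition on $T_n$ gives the capacity per unit-energy $\dot C$ of [4]. Requiring $T_n=0$ with probability one gives the orthogonal-access value $\dot C_\perp$. Hence $\dot C_\perp\le\dot C_{\rm cf}\le\dot C$.

### B. Notation

We use $O$, $o$, and $\omega$ in the usual way, and $a_n=\Omega(b_n)$ means $\liminf_n a_n/b_n>0$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\mathsf I$ is the identity matrix. A random vector $V$ is *subgaussian* if $\mathbb E e^{\langle\lambda,V\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. Such a vector is centered and satisfies $\mathbb E VV^T\preceq\mathsf I$.

In the proofs, we rescale so that $N_0=2$ and measure information in nats. The single-user capacity per unit-energy is then $1/2$. We often omit the subscript $n$.

## III. Capacity per Unit-Energy of Collision-Free Access

If $\ell_n=o(n/\log n)$, then orthogonal access already achieves the single-user value [4, Th. 2]. We consider the regime $\ell_n=\omega(n/\log n)$, in which $\dot C_\perp=0$. The boundary case $\ell_n=\Theta(n/\log n)$ is not treated here.

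### A. Main Result

**Theorem 1.** Assume that $k_n=\Omega(1)$ and $\ell_n=\omega(n/\log n)$.

1. If $k_n^2\psi_n=o(n)$, then $\dot C_{\rm cf}=(\log e)/N_0$.
2. Otherwise, $\dot C_{\rm cf}=0$.

*Proof:* See Subsections III-B and III-C. ∎

The table compares the conditions on $k_n$ under which the single-user value is achieved. Orthogonal access has rate zero in every row.

| Number of users | Collision-free schemes | Unrestricted schemes [4] |
|---|---|---|
| $\ell_n=n^c$, $c\ge1$ | $k_n=o(\sqrt n)$ | $k_n=o(n/\log n)$ |
| $\ln n\le\ln\ell_n\le\ln^2n$ | $k_n=o(\sqrt n\,\log n/\log\ell_n)$ | $k_n=o(n/\log\ell_n)$ |
| $\ln\ell_n\ge\ln^2n$ | $k_n=o(\sqrt{n/\log\ell_n})$ | $k_n=o(n/\log\ell_n)$ |

For bounded $k_n$, collision-free schemes cover the whole range $\log \ell_n=o(n)$. In contrast, for $\ell_n=n^2$ and $k_n=\sqrt n$, we have $\dot C=(\log e)/N_0$ and $\dot C_{\rm cf}=0$.

Theorem 1 is insensitive to the precise meaning of a collision. In the scheme for Part 1), the transmitted codewords have disjoint supports with probability tending to one. The proof of Part 2) remains valid if inner products below a tolerance $o(E_n/\sqrt n)$ are not counted as collisions.

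### B. Proof of Part 1) of Theorem 1

The following lemma also covers a case needed in Section IV.

**Lemma 1.** Assume that $k_n=\Omega(1)$, $\ell_n=\omega(n/\log n)$, and that either

- (i) $k_n^2\psi_n=o(n)$, or
- (ii) $k_n\ln\ell_n=O(n^{1-\gamma})$ for some $\gamma>0$.

Then, for every sequence $t_n\to\infty$, every $\dot R<1/2$ is achieved by codes with $\mathbb E T_n=O(t_nk_n^2\psi_n/n)$.

*Proof:* By decreasing $t_n$, we may assume that $t_n\le\ln n$ and, under (i), that $t_nk^2\psi/n\to0$. Fix $0<\delta<1/4$ and let
$$
b=t_n^{1/4},\qquad E=b\ln\ell,\qquad M=\big\lceil e^{(1-4\delta)^2E/2}\big\rceil .
$$
Divide the block into $m$ segments, each with $q=\lfloor n/(md)\rfloor$ slots of length $d$, where

- Case A ($\ln\ell\ge\ln^2n$): $m=1$ and $d=\lceil bE\rceil$;
- Case B ($\ln\ell<\ln^2n$): $m=\lceil bE/\ln n\rceil$ and $d=1$.

For large $n$ we have $\ln\ell\ge\frac12\ln n$. Thus, in both cases, $m^2d=O(t_n\psi)$ and $md=o(n)$.

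Draw all codewords independently. In every segment, a codeword selects a uniform slot and fills it with independent, equiprobable symbols $\pm\sqrt{E/(md)}$. Its other entries are zero. The expected number of pairs of active users that share a slot is at most
$$
\frac{k^2m}{2q}=O\Big(\frac{t_nk^2\psi}{n}\Big). \tag{2}
$$

For $w\geq 1$, let $J_{i,w}$ be the inner product of $x_i(w)$ with the sum of all transmitted codewords whose index differs from $(i,w)$. We claim that
$$
\Pr\Big\{\max_{i,w}|J_{i,w}|>\delta E\Big\}\to0. \tag{3}
$$

In Case A, some slot holds more than $L$ transmitted codewords with probability at most $q(k/q)^{L+1}$. Under (i), this vanishes for $L=1$. Under (ii), $k/q=O(n^{-\gamma/2})$, so it vanishes for $L=\lceil2/\gamma\rceil$. Condition on messages and slots for which no such overload occurs, and on all signs except those of $x_i(w)$. Then $J_{i,w}$ is a sum of $d$ independent signs with coefficients of magnitude at most $LE/d$. By Hoeffding's inequality, $|J_{i,w}|>\delta E$ has conditional probability at most $2e^{-\delta^2bE/(2L^2)}$.

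In Case B, we have $k=O(n^{1-\gamma})$, where under (i) we take $\gamma=1/2$. By Markov's inequality, at most $k\ln n$ users are active with probability tending to one. Condition on such messages and on $x_i(w)$. The number $h$ of pulses of the other transmitted codewords that fall on pulses of $x_i(w)$ is binomial. Since $m=O(\ln^2n)$, its mean is at most $mk(\ln n)/q\le mn^{-\gamma/2}$ for large $n$. We have $|J_{i,w}|\le hE/m$, and the Chernoff bound gives, for large $n$,
$$
\Pr\{h\ge\delta m\}\le(en^{-\gamma/2}/\delta)^{\delta m}\le e^{-\gamma\delta bE/4}.
$$

In both cases, (3) follows from a union bound, because $\ell M\le e^E$ for large $n$ and $b\to\infty$.

The decoder sets $\hat W_i=w$ if $w$ is the only message with $\langle x_i(w),Y\rangle\ge(1-2\delta)E$, and sets $\hat W_i=0$ otherwise. Outside the event in (3), an error requires $\langle x,Z\rangle<-\delta E$ for a transmitted codeword $x$, or $\langle x,Z\rangle\ge(1-3\delta)E$ for an untransmitted one. This has probability at most
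$$
ke^{-\delta^2E/2}+\ell Me^{-(1-3\delta)^2E/2},
$$
which vanishes because $k\le\ell=e^{E/b}$.

By Markov's inequality, there is a codebook for which both the error probability and the expected number of slot-sharing pairs are at most three times their ensemble averages. Since $\delta$ is arbitrary, the lemma follows from (2). ∎

If $k^2\psi=o(n)$, choose $t_n\to\infty$ with $t_nk^2\psi/n\to0$. Lemma 1 then gives $\Pr\{T_n>0\}\le\mathbb E T_n\to0$, so $\dot C_{\rm cf}\ge1/2$.

For the reverse inequality, and for Part 2), we need two properties of reliable codes. Let $\mu$ be the uniform distribution on $\mathcal V=\{1,\dots,\ell\}\times\{1,\dots,M\}$. Let $\bar e_n$ be the smallest error probability in guessing $W$ from $(U,x_U(W)+Z)$ when $(U,W)\sim\mu$.

**Lemma 2.** If $k_n=\Omega(1)$, $\ell_n\to\infty$, $M_n\ge2$, and $P_e^{(n)}\to0$, then $E_n=\Omega(\ln\ell_n)$ and $\bar e_n\to0$.

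*Proof:* The first claim is proved in [4, Lemma 3 and App. B]; see also [5, Lemma 12].

For the second, condition on at least one user being active, and select $U$ uniformly among the active users. By symmetry, $U$ is uniform. Given $U$ and all other messages, $W_U$ is uniform on $\{1,\dots,M\}$. A receiver that is told these quantities can subtract the other codewords, and its smallest error probability is $\bar e_n$. Hence $P_e^{(n)}\ge(1-e^{-k})\bar e_n$. ∎

Fano's inequality gives $(1-\bar e_n)\ln M\le\ln2+E/2$. By Lemma 2, no rate above $1/2$ is achievable. This proves Part 1).

### C. Proof of Part 2) of Theorem 1

The key step is to show that a random vector which conveys information in proportion to its energy cannot be orthogonal to an independent copy too often.

**Lemma 3.** For every $0<\rho\le1/2$ there is a $c_\rho>0$ with the following property. Let $n\ge2$ and $E\ge1$. Let $(U,X)$ take finitely many values, with $X\in\mathbb R^n$ and $\|X\|^2\le E$. Let $(U',X')$ be an independent copy, and let $Z\sim\mathcal N(0,\mathsf I)$ be independent of both. If
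$$
I(X;X+Z\mid U)\ge\rho E\quad\text{and}\quad\Pr\{U=U'\}\le\frac{\rho^3E}{16n}, \tag{4}
$$
then
$$
\Pr\Big\{U\ne U',\ |\langle X,X'\rangle|>\frac{\rho E}{4\sqrt n}\Big\}\ge\frac{c_\rho}{n}\cdot\frac{E^2}{E+\ln^2n}.
$$

*Proof:* See Appendix A. ∎

Consider any sequence of codes that achieves a positive rate. Choose $0<\rho\le1/2$ such that $\ln M\ge2\rho E$ for large $n$. Call $v=(i,w)$ and $v'=(j,w')$ *adjacent*, written $v\sim v'$, if
$$
i\ne j\quad\text{and}\quad|\langle x_i(w),x_j(w')\rangle|>\frac{\rho E}{4\sqrt n}.
$$
We first show that there is a $c>0$ such that, for large $n$, every $\mathcal S\subseteq\mathcal V$ with $\mu(\mathcal S)\ge1/2$ satisfies
$$
\pi(\mathcal S)\triangleq(\mu\times\mu)\{(v,v')\in\mathcal S^2:v\sim v'\}\ge\frac{c\,\psi}{n}. \tag{5}
$$

Let $(U,W)$ be uniform on $\mathcal S$, and let $X=x_U(W)$. Then $H(W|U)\ge\ln|\mathcal S|-\ln\ell\ge\ln M-\ln2$. Moreover, $W$ can be guessed from $(U,X+Z)$ with error probability at most $2\bar e_n$. By Fano's inequality and Lemma 2,
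$$
I(X;X+Z\mid U)\ge(1-2\bar e_n)\ln M-2\ln2\ge\rho E
$$
for large $n$. Furthermore, $\Pr\{U=U'\}\le2/\ell$, while $\ell E=\Omega(\ell\ln\ell)=\omega(n)$. So (4) holds for large $n$, uniformly in $\mathcal S$. Lemma 3 yields
$$
\pi(\mathcal S)\ge\frac{c_\rho}{8n}\min\Big\{E,\frac{E^2}{\ln^2n}\Big\},
$$
and (5) follows because $E=\Omega(\ln\ell)$.

Now suppose that the sequence is collision-free. To use (5), we must exclude that collisions are concentrated on a few codewords. Each $v\in\mathcal V$ is transmitted with probability $k\mu(v)$. Call $v$ *heavy* if $k\,\mu\{v':v'\sim v\}>1$, and let $\mathcal S$ be the set of all $v$ that are not heavy.

Condition on a given heavy $v$ being transmitted. The other users are independent, so the probability that none of them transmits a neighbor of $v$ is at most $1/e$. The probability that more than $4k$ of them are active is at most $1/4$. Thus, with probability at least $1/3$, the sender of $v$ collides and at most $1+4k$ users are active. The indicator of $\{T_n>0\}$ is at least the fraction of active users that collide, so
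$$
\Pr\{T_n>0\}\ge\frac{k\,(1-\mu(\mathcal S))}{3(1+4k)}.
$$
Since $k=\Omega(1)$, it follows that $\mu(\mathcal S)\to1$.

Let $T'\le T_n$ count the pairs of users that transmit adjacent elements of $\mathcal S$. Then $\mathbb E T'=k^2\pi(\mathcal S)/2$. In the expansion of $\mathbb E T'^2$, identical pairs contribute $\mathbb E T'$, and disjoint pairs contribute at most $(\mathbb E T')^2$. Pairs that share one user contribute at most $2\mathbb E T'$, because each element of $\mathcal S$ has at most one transmitted neighbor on average. Therefore,
$$
\Pr\{T_n>0\}\ge\frac{(\mathbb E T')^2}{\mathbb E T'^2}\ge\frac{\mathbb E T'}{3+\mathbb E T'}.
$$
The left-hand side vanishes, so $\mathbb E T'\to0$. By (5), this forces $k^2\psi=o(n)$, which proves Part 2).

## IV. Average Number of Collisions

When the condition of Theorem 1 fails, one may ask how many collisions are needed.

**Theorem 2.** Assume that $k_n=\Omega(1)$ and $\ell_n=\omega(n/\log n)$.

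1. Every sequence of codes that achieves a positive rate per unit-energy satisfies $\mathbb E T_n=\Omega(k_n^2\psi_n/n)$.
2. Suppose further that $k_n\log\ell_n=O(n^{1-\gamma})$ for some $\gamma>0$. Then, for every $t_n\to\infty$, every $\dot R<(\log e)/N_0$ is achieved by codes with $\mathbb E T_n=O(t_nk_n^2\psi_n/n)$.

*Proof:* The derivation of (5) did not assume that the codes are collision-free. Part 1) thus follows from $\mathbb E T_n\ge k^2\pi(\mathcal V)/2$. Part 2) is case (ii) of Lemma 1. ∎

We do not claim that Part 1) is tight when $k_n\log\ell_n=n^{1-o(1)}$.

## Appendix A: Proof of Lemma 3

We shall use the following fourth-moment bound.

**Lemma 4.** Let $V$ and $S$ be independent subgaussian vectors in $\mathbb R^n$. Suppose that $S$ takes finitely many values, $\|S\|^2\le R$, and $\mathbb E SS^T\preceq\mathsf I/N$, where $N,R\ge1$. Let $p=4+\lceil\ln(nNR)\rceil$. Then, for a universal constant $C$,
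$$
\mathbb E\langle V,S\rangle^4\le\frac CN\,(R+p^2)\,\big(1+\mathbb E\|V\|^2\big).
$$

*Proof:* See Appendix B. ∎

To apply Lemma 4, we condition $X$ on side information that makes it subgaussian but leaves a constant fraction of its energy unresolved. Decompositions that trade information against covariance appear in [11], [12]. Ours is obtained from a first-order optimality condition, as in rate-distortion theory.

*Step 1: Choice of the side information.* Consider finitely valued random variables $\Theta$ such that $U$ is a function of $\Theta$ and $Z$ is independent of $(\Theta,X)$. Let
$$
\Sigma=\mathbb E\operatorname{Cov}(X|\Theta),\qquad u=\frac{n\operatorname{tr}\Sigma^2}{E^2}.
$$
Choose $\Theta$ to minimize
$$
I(X;\Theta|U)+\frac\rho4\Big(\operatorname{tr}\Sigma+\frac{Eu}{1+u}\Big). \tag{6}
$$
A minimizer exists. Indeed, choosing $\Theta$ amounts to writing each $P_{X|U=i}$ as a finite mixture of distributions $Q\ll P_{X|U=i}$. The quantities $I(X;\Theta|U)$ and $\Sigma$ are the averages of the continuous functions $D(Q\|P_{X|U=i})$ and $\operatorname{Cov}(Q)$. In finite dimension, the convex hull of a compact set is compact, so the attainable pairs form a compact set.

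For $\Theta=U$, the value of (6) is at most $\rho E/2$. The minimizer therefore satisfies $I(X;\Theta|U)\le\rho E/2$. On the other hand,
$$
\rho E\le I(X;\Theta|U)+I(X;X+Z|\Theta)\le I(X;\Theta|U)+\tfrac12\operatorname{tr}\Sigma .
$$
Hence $\rho E\le\operatorname{tr}\Sigma\le E$, and the Cauchy–Schwarz inequality gives $u\ge\rho^2$.

*Step 2: Subgaussianity.* The gradient of the second term of (6) with respect to $\Sigma$ is $(\rho/4)\Gamma$, where
$$
\Gamma=\mathsf I+\beta\Sigma,\qquad\beta=\frac{2n}{E(1+u)^2}.
$$
Fix a value $\theta$ of positive probability, and let $P_\theta=P_{X|\Theta=\theta}$. For $Q\ll P_\theta$, let $h$ be the mean of $Q$ minus the mean of $P_\theta$. For small $t>0$, refine $\Theta$ by splitting $P_\theta$ into $Q$ and $(P_\theta-tQ)/(1-t)$, with weights $t$ and $1-t$. This has two effects:

- $I(X;\Theta|U)$ increases by $\Pr\{\Theta=\theta\}\,tD(Q\|P_\theta)+O(t^2)$;
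- $\Sigma$ decreases by $\Pr\{\Theta=\theta\}\frac{t}{1-t}hh^T$.

Optimality implies that $D(Q\|P_\theta)\ge(\rho/4)h^T\Gamma h$. By the Gibbs variational formula,
$$
\ln\mathbb E\big[e^{\langle\lambda,X-\mathbb E[X|\Theta]\rangle}\,\big|\,\Theta\big]\le\sup_h\Big\{\langle\lambda,h\rangle-\frac\rho4h^T\Gamma h\Big\}=\frac{\lambda^T\Gamma^{-1}\lambda}{\rho}.
$$
Let $\tilde X$ be a conditionally independent copy of $X$ given $\Theta$, and let $\Delta=X-\tilde X$. Then $\mathbb E\Delta\Delta^T=2\Sigma$ and $\|\Delta\|^2\le4E$. Moreover, $\frac{\sqrt\rho}{2}\Gamma^{1/2}\Delta$ is subgaussian given $\Theta$. In particular,
$$
\mathbb E[\Delta\Delta^T|\Theta]\preceq(4/\rho)\,\mathsf I. \tag{7}
$$

*Step 3: Comparison of moments.* Let primes denote an independent copy of all these variables, and define
$$
\Xi=\langle\Delta,\Delta'\rangle,\qquad V=\tfrac{\sqrt\rho}{2}\Gamma^{1/2}\Delta,\qquad S=\tfrac{\sqrt\rho}{2}\Gamma^{-1/2}\Delta' .
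$$
Then $\langle V,S\rangle=\rho\,\Xi/4$. Since $\Gamma\succeq\mathsf I$, both $V$ and $S$ are subgaussian, and $\|S\|^2\le E$. We also have
$$
\mathbb E SS^T=\frac\rho2\Sigma\Gamma^{-1}\preceq\frac{\mathsf I}{\beta},\qquad
\mathbb E\|V\|^2=\frac\rho2\Big(\operatorname{tr}\Sigma+\frac{2Eu}{(1+u)^2}\Big)\le E.
$$

We apply Lemma 4 with $R=E$ and $N=\max\{1,\beta\}\le2n$. By (4), $\rho E\le\frac n2\ln(1+E/n)\le\frac12\sqrt{nE}$. Thus $E\le n/(4\rho^2)$, and $p$ is at most a $\rho$-dependent multiple of $\ln n$. It follows that
$$
\mathbb E\,\Xi^4\le C_\rho(1+u)^2\,\frac{E^2}{n}\,(E+\ln^2n) \tag{8}
$$
for a constant $C_\rho$ that depends only on $\rho$.

The second moment is $\mathbb E\,\Xi^2=4\operatorname{tr}\Sigma^2=4uE^2/n$. By (7) and (4),
$$
\mathbb E\big[\Xi^2\mathbf 1\{U=U'\}\big]\le\frac{16E}{\rho}\Pr\{U=U'\}\le\frac{\rho^2E^2}{n}\le\frac{uE^2}{n}.
$$
The event $\mathcal A=\{U\ne U',\ \Xi^2>uE^2/n\}$ therefore satisfies $\mathbb E[\Xi^2\mathbf 1_{\mathcal A}]\ge2uE^2/n$. The Cauchy–Schwarz inequality and (8) give
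$$
\Pr(\mathcal A)\ge\frac{4u^2}{C_\rho(1+u)^2}\cdot\frac{E^2}{n(E+\ln^2n)}.
$$
Since $u\ge\rho^2$, the first factor is bounded below by a positive function of $\rho$.

On $\mathcal A$, we have $|\Xi|>\rho E/\sqrt n$. Hence one of the four inner products in the expansion of $\langle X-\tilde X,X'-\tilde X'\rangle$ exceeds $\rho E/(4\sqrt n)$ in magnitude. Jointly with $(U,U')$, each of them has the same distribution as $\langle X,X'\rangle$. A union bound completes the proof. ∎

## Appendix B: Proof of Lemma 4

Below, $C$ denotes a universal constant that may change from line to line, and $g,g'$ are independent standard Gaussian vectors. We use three known results.

- **(F1) Subgaussian comparison** [13, Th. 1.1], which strengthens a theorem of Talagrand. There is a universal $c$ such that $\mathbb E f(V)\le\mathbb E f(cg)$ for every subgaussian $V$ and every convex $f$.
- **(F2) Gaussian concentration** [14], [15]. For Lipschitz $F$ and $r\ge2$, we have $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$ and $\|F(g)-\mathbb EF(g)\|_{L^r}\le C\sqrt r\,\big\|\|\nabla F(g)\|\big\|_{L^r}$. If $F$ is $L$-Lipschitz, then $\Pr\{F(g)>\mathbb EF(g)+t\}\le e^{-t^2/(2L^2)}$.
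- **(F3) The Helffer–Sjöstrand formula** [16, Sec. 2.2]. Every smooth, compactly supported $f$ on $\mathbb R$ has a smooth extension $\tilde f(x+\mathrm i\eta)$, supported in $\operatorname{supp}f\times[-1,1]$, with $|\bar\partial\tilde f|\le C_f|\eta|^4$. For every real symmetric matrix $H$, it satisfies $f(H)=\frac1\pi\iint\bar\partial\tilde f(z)(H-z\mathsf I)^{-1}dx\,d\eta$.

Let $S$ take the values $s_1,\dots,s_J$ with probabilities $\nu_j/N$, so that $\sum_j\nu_js_js_j^T\preceq\mathsf I$. For $f\in\mathbb R^J$, let
$$
B(f)=\sum_jf_j\sqrt{\nu_j}\,s_js_j^T .
$$
For $v\in\mathbb C^n$, let $A(v)$ be the $J\times n$ matrix with rows $\sqrt{\nu_j}(s_j^Tv)s_j^T$. Define the seminorm $|v|_*=\|A(v)\|$. Since $B(f)v=A(v)^Tf$,
$$
\|B(f)v\|\le\|f\|\,|v|_* . \tag{9}
$$
For real unit vectors $v$ and $w$, splitting according to whether $\langle v,s_j\rangle^2\le4p$ gives
$$
\|A(v)w\|^2=\sum_j\nu_j\langle v,s_j\rangle^2\langle w,s_j\rangle^2\le4p+2NR^2e^{-2p}\le5p .
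$$
Hence $v\mapsto|v|_*$ on $\mathbb R^n$ and $f\mapsto\|B(f)\|$ on $\mathbb R^J$ are both $\sqrt{5p}$-Lipschitz.

Let $\xi$ be standard Gaussian in $\mathbb R^J$ and independent of $S$, and let $\Lambda=\mathbb E\|B(\xi)\|$. The main task is to show that
$$
\Lambda\le C_0(\sqrt R+p) \tag{10}
$$
for a universal $C_0$. The noncommutative Khintchine inequality, as used by Rudelson [17], gives $\Lambda\le C\sqrt{Rp}$. That bound would yield only $\ln\ell_n/\ln n$ in place of $\psi_n$ in (5).

*Step 1: The seminorm is controlled by $\Lambda$.* We have $\mathbb E A(g)^TA(g)=\sum_j\nu_j\|s_j\|^2s_js_j^T\preceq R\,\mathsf I$ and
$$
A(g)^TA(g)-A(g')^TA(g')=B\big(A(g+g')(g-g')\big).
$$
The pair $(g+g',g-g')$ is distributed as $\sqrt2(g,g')$. Given $g$, the vector $A(g)g'$ is centered Gaussian with covariance at most $|g|_*^2\,\mathsf I$. Two applications of Jensen's inequality therefore give
$$
(\mathbb E|g|_*)^2\le\mathbb E\|A(g)^TA(g)\|\le R+2\,\mathbb E\|B(A(g)g')\|\le R+2\Lambda\,\mathbb E|g|_* .
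$$
Thus $\mathbb E|g|_*\le\sqrt R+2\Lambda$.

A linear contraction of a subgaussian vector is subgaussian. We apply (F1) to $|\cdot|_*^{6p}$ and then (F2), treating real and imaginary parts separately. For every subgaussian $V$ and every fixed complex $n\times n$ matrix $Q$, this yields
$$
\big\|\,|QV|_*\big\|_{L^{6p}}\le C\|Q\|\,(\sqrt R+\Lambda+p). \tag{11}
$$

We prove (10) by contradiction. Assume in Steps 2–4 that $\Lambda>C_0(\sqrt R+p)$, where $C_0\ge1$ is sufficiently large. The constants $C$ do not depend on $C_0$. The right-hand side of (11) is then at most $C\|Q\|\Lambda$.

Let $H=B(\xi)/\Lambda$. Then $\mathbb E\|H\|=1$, and $\|H\|$ is a Lipschitz function of $\xi$ with constant at most $\sqrt{5/p}/C_0$. By (F2),
$$
\big\|\|H\|\big\|_{L^{4p}}\le2,\qquad\Pr\{\|H\|>2\}\le e^{-6p}. \tag{12}
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $1/4\le|x|\le2$ and is supported in $1/8\le|x|\le3$.

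*Step 2: The mean of $\chi(H)^2$.* We show that
$$
\|\mathbb E\chi(H)^2\|\le C\sqrt R/\Lambda^2, \tag{13}
$$
using the resolvent method of [18], [19].

Let $z=x+\mathrm i\eta$ with $|x|\ge1/8$ and $0<|\eta|\le1$. Let $G=(H-z\mathsf I)^{-1}$, $\bar G=\mathbb EG$, and $\delta_j=s_j^T(G-\bar G)s_j$. Gaussian integration by parts in $\mathbb E[HG]=\mathsf I+z\bar G$ gives
$$
\mathsf I+z\bar G+\mathcal L(\bar G)\bar G=-\mathcal E, \tag{14}
$$
where
$$
\mathcal L(Q)=\frac1{\Lambda^2}\sum_j\nu_j(s_j^TQs_j)s_js_j^T,\qquad
\mathcal E=\frac1{\Lambda^2}\sum_j\nu_j\,\mathbb E[\delta_js_js_j^TG].
$$
Note that $\|\mathcal L(Q)\|\le R\|Q\|/\Lambda^2\le10^{-3}\|Q\|$.

The derivative of $s_j^TGs_j$ in the direction $f$ is $-\Lambda^{-1}s_j^TGB(f)Gs_j$. By (9) and (F2),
$$
\mathbb E|\delta_j|^2\le\frac{2R}{\Lambda^2\eta^2}\,\mathbb E|Gs_j|_*^2 .
$$
For complex unit vectors $v$ and $w$, we have $\sum_j\nu_j|s_j^TGv|^2\le\eta^{-2}$. The Cauchy–Schwarz inequality then gives
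$$
|w^*\mathcal Ev|\le\frac{\sqrt{2R}}{\Lambda^3\eta^2}\Big(\sum_j\nu_j|w^*s_j|^2\,\mathbb E|Gs_j|_*^2\Big)^{1/2}.
$$
The weights $\nu_j|w^*s_j|^2$ sum to at most one, and each is at most $NR\Pr\{S=s_j\}$. By Hölder's inequality and (11), applied conditionally on $\xi$, the last factor is at most
$$
\big(NR\,\mathbb E|GS|_*^{6p}\big)^{1/(6p)}\le C\Lambda/|\eta|.
$$
Thus $\|\mathcal E\|\le\varepsilon/|\eta|^3$, where $\varepsilon=C\sqrt R/\Lambda^2\le1$.

For $|z|>1/10$, the map $Q\mapsto-(\mathsf I+\mathcal L(Q)Q)/z$ sends the ball $\|Q\|\le25$ into itself and is $\frac12$-Lipschitz there. Its fixed point $G_0(z)$ is a uniform limit of polynomials in $1/z$. It is therefore holomorphic on $|z|>1/10$.

Suppose that $|\eta|\ge\varepsilon^{1/3}$. By (14), $\|\bar G\|\le25$ implies $\|\bar G\|\le8(1+0.625+1)=21$. Since $\|\bar G\|\le1$ at $|\eta|=1$, continuity in $\eta$ shows that $\|\bar G\|\le25$ throughout this range. The contraction property then gives $\|\bar G-G_0\|\le16\varepsilon/|\eta|^3$.

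If instead $|\eta|<\varepsilon^{1/3}$, we use the trivial bound $\|\bar G-G_0\|\le26/|\eta|$. In both cases,
$$
\|\bar G(z)-G_0(z)\|\le26\,\varepsilon/\eta^4 .
$$
Now apply (F3) to $f=\chi^2$. Because $G_0$ is holomorphic near the support of $\tilde f$, we have $\iint(\bar\partial\tilde f)\,G_0\,dx\,d\eta=0$. We may thus replace $\bar G$ by $\bar G-G_0$ in the formula for $\mathbb E\chi(H)^2$, and (13) follows.

*Step 3: Concentration.* Let $F_j=\|\chi(H)s_j\|$, and write $\chi(x)=\int e^{\mathrm itx}\hat\chi(t)\,dt$. The derivative of $e^{\mathrm itH}$ in the direction $f$ is
$$
\frac{\mathrm it}{\Lambda}\int_0^1e^{\mathrm i(1-a)tH}B(f)\,e^{\mathrm iatH}\,da .
$$
By (9), almost everywhere,
$$
\|\nabla_\xi F_j\|\le\frac1\Lambda\int|t\hat\chi(t)|\int_0^1|e^{\mathrm iatH}s_j|_*\,da\,dt .
$$
Let $j$ be the random index of $S$. By Minkowski's inequality and (11), the right-hand side has $L^{6p}$ norm at most $C$ with respect to $(\xi,S)$. By (F2) and Markov's inequality, $F_j\le\mathbb E_\xi F_j+C\sqrt p$ except with probability $e^{-6p}$. By (13), $(\mathbb E_\xi F_j)^2\le CR^{3/2}/\Lambda^2$ for every $j$.

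Let $\varrho$ be the spectral measure of $H$ at $S$, so that $\int x^r\varrho(dx)=S^TH^rS$. Its total mass is at most $R$. Let $\varphi=\varrho\{|x|>1/4\}$. If $\|H\|\le2$, then $\varphi\le F_j^2$. Together with (12), this shows that, outside an event $\mathcal B$ of probability at most $2e^{-6p}$,
$$
4R+4p\varphi\le4R+C\Big(\frac{pR^{3/2}}{\Lambda^2}+p^2\Big)\le\frac{C\Lambda^2}{C_0^2}\le\frac{\Lambda^2}{8}. \tag{15}
$$

*Step 4: A moment recursion.* Let $\tau_r=\mathbb E\operatorname{tr}H^{2r}$. Gaussian integration by parts gives
$$
\tau_p=\frac N{\Lambda^2}\,\mathbb E\iint h(x,y)\,\varrho(dx)\varrho(dy),\qquad h(x,y)=\sum_{r=0}^{2p-2}x^ry^{2p-2-r}.
$$
For $|y|\le|x|$, we have
$$
|h(x,y)|\le2p\,4^{1-p}+2x^{2p-2}+2p\,x^{2p-2}\,\mathbf 1\{|y|>1/4\}.
$$
The first term covers $|x|\le1/2$. The second covers $|x|>1/2$ and $|y|\le1/4$, where the sum is geometric. The third covers the remaining case.

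By the symmetry of $h$ and (15), outside $\mathcal B$ the double integral is at most
$$
4pR^24^{1-p}+\frac{\Lambda^2}{8}S^TH^{2p-2}S .
$$
On $\mathcal B$, it is at most $2pR^2\|H\|^{2p-2}$, and (12) gives
$$
\mathbb E\big[\|H\|^{2p-2}\mathbf 1_{\mathcal B}\big]\le\sqrt2\,4^{p-1}e^{-3p}\le4^{1-p}.
$$
Since $N\,\mathbb E[S^TH^{2p-2}S]\le\tau_{p-1}$, we obtain
$$
\tau_p\le\frac{\tau_{p-1}}8+\frac{6pNR^24^{1-p}}{\Lambda^2}.
$$
The inequality $x^{2p-2}\le4x^{2p}+4^{1-p}$ gives $\tau_{p-1}\le4\tau_p+n4^{1-p}$. Using $nNR\le e^{p-4}$, we conclude that
$$
\tau_p\le4^{-p}\Big(n+\frac{48pNR}{C_0^2}\Big)\le e^{-4}\Big(\frac e4\Big)^p\Big(1+\frac{48p}{C_0^2}\Big)<1 .
$$
This contradicts $\tau_p\ge(\mathbb E\|H\|)^{2p}=1$, and so proves (10).

*Step 5: Conclusion.* By (10) and (11), $\kappa\triangleq\big\||V|_*\big\|_{L^{6p}}\le C(\sqrt R+p)$. Markov's inequality gives $\Pr\{|V|_*>e\kappa\}\le e^{-6p}$, and subgaussianity gives $\big\|\|V\|\big\|_{L^8}^2\le Cn$. Splitting according to whether $|V|_*\le e\kappa$ and using Hölder's inequality, we obtain
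$$
N\,\mathbb E\langle V,S\rangle^4=\mathbb E\|A(V)V\|^2\le\mathbb E\big[|V|_*^2\|V\|^2\big]\le e^2\kappa^2\,\mathbb E\|V\|^2+C\kappa^2ne^{-3p}.
$$
Since $ne^{-3p}\le1$, Lemma 4 follows. ∎

## References

[1] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] I. Zadik, Y. Polyanskiy, and C. Thrampoulidis, "Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities," in *Proc. IEEE ISIT*, 2019.

[4] J. Ravi and T. Koch, "Capacity per unit-energy of Gaussian random many-access channels," in *Proc. IEEE ISIT*, 2020; extended version arXiv:2005.07436.

[5] J. Ravi and T. Koch, "Scaling laws for Gaussian random many-access channels," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2012.10350.

[6] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

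[7] L. G. Roberts, "ALOHA packet system with and without slots and capture," *ACM SIGCOMM Comput. Commun. Rev.*, vol. 5, 1975.

[8] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[9] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[10] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[12] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[13] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

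[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[16] E. B. Davies, *Spectral Theory and Differential Operators*. Cambridge University Press, 1995.

[17] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[18] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[19] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.
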